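# Course Allocation under Time Conflicts: Almost the Full Maximin Share, up to One Course, When Students Are Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Students compete for seats in courses that occupy intervals of time. Each student must receive non-overlapping courses within her credit cap. Her *maximin share* is the max-min utility that would be achievable if all $n$ students had her preferences and her cap. The best previous guarantee we know of under time conflicts is one half of this share, and it makes no use of the interval structure.

We show that with many students, time conflicts cost almost nothing. We allow arbitrary additive utilities, seat counts and credit caps, and integer course credits between $1$ and $c$. For $n\ge \mathrm{poly}(c/\varepsilon)$, a randomized polynomial-time algorithm gives every student a $1-\varepsilon$ fraction of her maximin share, less the value of one course. At most $\varepsilon n$ students incur the one-course loss. Alternatively, it gives every student a $1-\varepsilon$ fraction of the share she would have among $\lceil(1+\varepsilon)n\rceil$ students. No course is overbooked and no cap is exceeded.

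Each of these relaxations is necessary, and both guarantees fail for general conflict graphs. We also obtain a $1-\varepsilon$ fraction of the optimal max-min (Santa Claus) value, less one course, when every student shares her utilities and cap with $\mathrm{poly}(c\log n/\varepsilon)$ others. The results are asymptotic, and the polynomials have large degree.

## 1 Introduction

When demand for courses exceeds the number of seats, a department would like to promise each student a reasonable schedule. Biswas, Ke, Khuller and Liu [7] model this task as Course Allocation Under Time Conflicts (CAUTC). Courses are intervals, students have credit caps, and overlapping courses cannot go to the same student. For the max-min objective, they give a $1/4$-approximation with uniform utilities and caps. For binary utilities, they give a bound that depends on the ratio of course lengths. They ask what can be achieved with more general utilities and non-uniform credits.

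Once utilities differ, it is natural to apply the max-min objective to each student separately. We ask what she could be promised if everyone else were just like her. This is her maximin share, which Budish [9] introduced for course allocation. The question is how much of all these promises can be kept at once.

Time conflicts appear to be a serious obstacle. Each student has $n$ disjoint schedules worth her share, but the schedules of different students can cross in arbitrary ways. If every student picks one of hers at random, about a $1/e$ fraction of the requests can be lost to collisions. A student cannot simply replace a lost course, because the replacement has to fit the rest of her timetable. Collisions are easy to control when every course has many seats, but we make no such assumption.

We show that the obstacle disappears as the number of students grows. Many schedules on a line can be cut and reconnected so that a student always has many alternatives for her next course. A single sweep through time can then coordinate all the students with almost no collisions.

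### 1.1 Related Work

Li, Li and Zhang [18] proved that $1/3$ of the maximin share can be guaranteed under interval scheduling constraints. Hummel and Hetland [17] obtained the same factor for conflict graphs. Hummel [16] improved the factor to $1/2$ for hereditary set systems, which include time conflicts, and obtained $2/5$ in polynomial time with valuation oracles. Independent rounding with contention resolution retains a $1-1/e$ fraction in expectation [13].

Budish [9] guarantees the share for $n+1$ students, but his allocation satisfies the course capacities only approximately. Shares for more than $n$ agents with exact capacities have been studied for unconstrained additive utilities [1, 2, 15]. Those arguments regroup items freely, which time conflicts do not permit. Our contribution concerns the case with conflicts.

For the max-min objective without conflicts, Bezáková and Dani [6] achieve the optimum less one item. They also show that beating a factor of $1/2$ is NP-hard. Envy-based guarantees under constraints are studied in [5, 12, 19].

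Our sweep is related to online rounding of fractional matchings [20]. That problem admits nearly lossless rounding when all fractions are small, as shown in work of Cohen and Wajc [11] and of Blikstad, Svensson, Vintan and Wajc [8]. Here a student is matched many times, and her whole schedule must be good with high probability. Our one-step correlation inequality is an elementary analogue of an inequality of Carlen, Lieb and Loss [10] for random permutations. We also adapt linear grouping from bin packing [14], and a standard device from online contention resolution [3].

### 1.2 Summary of Contributions

The positive results hold for arbitrary additive utilities, seat counts and caps, with course credits in $\{1,\dots,c\}$.

- **Maximin shares (Theorem 4).** For $n\ge\mathrm{poly}(c/\varepsilon)$, every student can be given a $1-\varepsilon$ fraction of her maximin share, with at most $\varepsilon n$ students losing the value of one further course. Alternatively, every student can be given a $1-\varepsilon$ fraction of her share among $\lceil(1+\varepsilon)n\rceil$ students.
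- **Max-min objective (Theorem 9).** If every type of student occurs $\mathrm{poly}(c\log n/\varepsilon)$ times, we obtain a $1-\varepsilon$ fraction of the optimum, less one course.
- **Rounding (Theorem 5).** Both results follow from a rounding theorem. A fractional allocation of schedules with small entries and slightly slack capacities can be rounded almost without loss to any student.
- **Limits (Theorem 3).** The factor $1-\varepsilon$, the lost course or enlarged population, the large $n$, and a restriction on the conflict graph are all needed.

If no course is worth more than a $\theta$ fraction of a student's share, her ratio is $1-\theta-o(1)$ as $n\to\infty$ with $c$ fixed. We do not improve the worst-case ratio of $1/2$ when a single course can be worth half of the share.

## 2 Preliminaries

### 2.1 Course Allocation under Time Conflicts Model

There is a set $\mathcal N$ of $n$ students and a set $\mathcal M$ of $m$ courses. As in [7], a course with several seats is replaced by that many copies, so every course has one seat. Course $j$ occupies a nonempty interval $[start_j,end_j)$ and carries $c_j\in\{1,\dots,c\}$ credits. We number the courses $1,\dots,m$ in non-decreasing order of start time.

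Student $i$ has a positive integer credit cap $C_i$ and rational utilities $u_i(j)\ge0$. We write $u_i(S)=\sum_{j\in S}u_i(j)$ and $u_i^{\max}=\max_j u_i(j)$.

A *schedule* for $i$ is a set of non-overlapping courses with at most $C_i$ credits. An *allocation* $\mathcal A=(A_1,\dots,A_n)$ consists of pairwise disjoint schedules, one for each student. Courses may remain unassigned.

### 2.2 Fairness Measures

**Definition 1 (Maximin share).** For a positive integer $d$, let $\mathrm{MMS}_i^d$ be the largest $\mu$ such that there are $d$ pairwise disjoint schedules for student $i$, each of utility at least $\mu$ to her. Her *maximin share* is $\mathrm{MMS}_i^n$.

Note that $\mathrm{MMS}_i^d$ is non-increasing in $d$.

**Definition 2 (CAUTC-SC [7]).** The max-min objective is $\mathrm{OPT}=\max_{\mathcal A}\min_i u_i(A_i)$.

## 3 Arbitrary Utilities and Bounded Credits

We first identify the guarantees that are impossible. We then derive our positive results from a rounding theorem, which is proved in Section 4.

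### 3.1 Limits on Share Guarantees

**Theorem 3.** *The following hold with unit credits and caps that never bind.*

1. *For all $n\ge2$ and $d\ge1$, there is a CAUTC instance in which no allocation gives every student $\mathrm{MMS}_i^d$.*
2. *For every $n\ge2$, there is a CAUTC instance with positive shares in which every allocation gives some student at most $\frac{35}{36}\mathrm{MMS}_i^n$. For $n=2$, the ratios $u_i^{\max}/\mathrm{MMS}_i^n$ can be made arbitrarily small.*
3. *Suppose arbitrary conflict graphs are allowed. For all large $n$, there is an instance with binary utilities and $\mathrm{MMS}_i^{2n}\ge n$ for all $i$, in which every allocation gives some student less than $0.99\,\mathrm{MMS}_i^{2n}$.*

The proof is in Appendix A. By part 1, enlarging the population alone does not suffice. By part 2, a factor of $1-\varepsilon$ alone does not suffice, and for small $n$ it does not help to lose a course as well. By part 3, the guarantees below depend on the structure of the conflicts.

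### 3.2 Guaranteeing Maximin Shares

**Theorem 4.** *There is an absolute constant $a$ with the following property. Let $0<\varepsilon\le1/2$, and consider a CAUTC instance with credits in $\{1,\dots,c\}$ and $n\ge(c/\varepsilon)^a$ students. Each of the following exists and can be found in expected polynomial time.*

1. *An allocation with $u_i(A_i)\ge(1-\varepsilon)\,\mathrm{MMS}_i^{\lceil(1+\varepsilon)n\rceil}$ for every $i$.*
2. *For any given set $\mathcal N'$ of $\lfloor\varepsilon n\rfloor$ students, an allocation with*

$$u_i(A_i)\ge\begin{cases}(1-\varepsilon)\,\mathrm{MMS}_i^n& i\notin\mathcal N',\\ (1-\varepsilon)\,\mathrm{MMS}_i^n-u_i^{\max}& i\in\mathcal N'.\end{cases}$$

For fixed $c$, the proof permits $\varepsilon=O(n^{-1/160})$. We have not optimized this exponent. The main ingredient is the following theorem.

**Theorem 5 (Rounding).** *There is an absolute constant $k_0$ such that the following holds for every integer $k\ge\max\{k_0,\ln n\}$. Suppose each student $i$ has a target $\mu_i\ge0$ and a random schedule $X_i$ that always satisfies $u_i(X_i)\ge\mu_i$. Suppose also that the numbers $x_{ij}=\Pr[j\in X_i]$ satisfy*

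$$x_{ij}\le k^{-80}\quad\text{for all }i,j,\qquad\qquad \sum_i x_{ij}\le1-\frac{10}{k}\quad\text{for all }j.$$

*Then there is an allocation with $u_i(A_i)\ge(1-9c/k)\mu_i$ for every $i$. Given polynomial-time samplers for the $X_i$, it can be found in expected time polynomial in $k$ and the input size.*

To apply Theorem 5, we need to compute random schedules and to create slack in the capacities. The next two lemmas do this.

**Lemma 6.** *Given a student $i$ and $\mu>0$, we can build a directed acyclic graph whose source–sink paths represent schedules for $i$. Every path has utility at least $(1-1/k)\mu$, and every schedule of utility at least $\mu$ is represented. The time is polynomial in $k$, $c$ and the input size.*

*Proof.* Let $\bar u(j)=\lfloor mk\min\{u_i(j)/\mu,1\}\rfloor$. A node records the last course taken, the credits used so far, and the total of $\bar u$ so far. An arc adds a later, non-overlapping course within the cap. Join a node to the sink if its total is at least $m(k-1)$. Rounding loses at most $m$ units, which gives both claims. ∎

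A unit flow in this graph decomposes into a random schedule. The probability $x_{ij}$ is the flow through the nodes of course $j$. Hence linear constraints on the $x_{ij}$ can be imposed by a linear program of polynomial size.

**Lemma 7 (Thinning).** *Let $S$ be a schedule for $i$ and let $0<\eta<1$. We can sample $S'\subseteq S$ so that each course is kept with probability at most $1-\eta$, and $u_i(S')\ge(1-\eta)u_i(S)-u_i^{\max}$ always.*

*Proof.* Delete the courses of zero utility. Place the remaining courses, if any, around a circle of circumference $1$ as consecutive arcs of lengths $u_i(j)/u_i(S)$. Choose a uniformly random arc of length $\eta$, and delete the courses whose arcs begin inside it. Each course is deleted with probability $\eta$. All deleted courses except the last lie entirely inside the random arc. ∎

*Proof of Theorem 4.* Let $k=\lfloor n^{1/80}\rfloor$. Since $c/\varepsilon\ge2$, a large enough $a$ ensures that $k\ge\max\{k_0,\ln n,100c/\varepsilon^2\}$. Set $d=\lceil(1+\varepsilon)n\rceil$ in part 1 and $d=n$ in part 2.

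For each student $i$, try values of $\mu$ in a geometric sequence of ratio $1+1/k$, from her smallest positive utility up to $u_i(\mathcal M)$. Keep the largest $\mu$ for which the graph of Lemma 6 has a unit flow with $x_{ij}\le1/d$ for all $j$.

Such a flow exists whenever $\mu\le\mathrm{MMS}_i^d$, since we can choose one of her $d$ disjoint schedules uniformly. We therefore obtain a random schedule with $x_{ij}\le1/d\le k^{-80}$ and a known target of at least $(1-2/k)\mathrm{MMS}_i^d$. If no value succeeds, her share is zero and we use the empty schedule.

In part 1, we have $\sum_i x_{ij}\le1/(1+\varepsilon)\le1-10/k$. Theorem 5 gives every student at least $(1-11c/k)\mathrm{MMS}_i^d\ge(1-\varepsilon)\mathrm{MMS}_i^d$.

In part 2, first apply Lemma 7 with $\eta=\varepsilon/2$ to the students in $\mathcal N'$. Lower their targets accordingly, replacing a negative target by zero. Since $|\mathcal N'|\ge\varepsilon n/2$, we now have $\sum_i x_{ij}\le1-\varepsilon^2/4\le1-10/k$, and Theorem 5 applies. Students outside $\mathcal N'$ obtain the same factor as in part 1. A student in $\mathcal N'$ receives at least $(1-\varepsilon/2-11c/k)\mathrm{MMS}_i^n-u_i^{\max}$, and $11c/k\le\varepsilon/2$. ∎

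In the binary setting of [7] with bounded caps, the multiplicative loss disappears.

**Corollary 8.** *Suppose utilities are binary, credits are $1$, and all caps are at most $C$. Let $0<\varepsilon\le1/(C+1)$ and $n\ge\varepsilon^{-a}$. In expected polynomial time, we can give all but $\varepsilon n$ students their full maximin share, and leave the others at most one course short.*

*Proof.* Apply part 2 of Theorem 4. Utilities and shares are integers, and $\varepsilon\,\mathrm{MMS}_i^n\le\varepsilon C<1$. ∎

### 3.3 Maximizing the Max-Min Objective

Two students have the same *type* if they have the same utilities and the same cap.

**Theorem 9.** *There is an absolute constant $a$ with the following property. Let $0<\varepsilon\le1/2$ and $n\ge3$, and let the credits lie in $\{1,\dots,c\}$. Suppose every type that occurs has at least $(c\ln n/\varepsilon)^a$ students. In expected polynomial time, we can find an allocation with $u_i(A_i)\ge(1-\varepsilon)\mathrm{OPT}-u_i^{\max}$ for every $i$.*

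*Proof.* Let $t$ be the size of the smallest type, and let $k=\lfloor t^{1/80}\rfloor$. For large enough $a$, we have $k\ge\max\{k_0,\ln n,100c/\varepsilon^2\}$.

Search as before for a common value $\mu$. This time, ask for one unit flow per student, with $x_{ij}\le1/t$ and $\sum_i x_{ij}\le1$. These flows exist whenever $\mu\le\mathrm{OPT}$: take an optimal allocation and permute its schedules uniformly within each type. We thus obtain a target of at least $(1-2/k)\mathrm{OPT}$. If no value succeeds, then $\mathrm{OPT}=0$.

Thin every schedule with $\eta=\varepsilon/2$ and apply Theorem 5. The final calculation is the one in Theorem 4. ∎

## 4 Rounding Random Schedules

This section proves Theorem 5. Section 4.1 shows that students can be coordinated if no student is ever likely to take the next course. Section 4.2 uses the interval structure to put every student in that position. Throughout, $k$ exceeds a sufficiently large absolute constant.

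**Definition 10 (Plan).** A *plan* generates a random set $S$ of courses. It first draws a random *seed*. Then, for $j=1,\dots,m$, it selects course $j$ with a probability $q_j$ determined by the seed and by its own earlier selections. It is *$B$-smooth* if $q_j\le1/B$ always.

Smoothness is much stronger than having small marginals. A uniform choice among $n$ disjoint schedules has marginals at most $1/n$, but its first course determines all the others.

### 4.1 Running the Plans Together

Algorithm 1 sweeps through the courses. Whenever the students' probabilities for a course sum to at most $1$, it makes their selections mutually exclusive.

**Algorithm 1: Joint Sweep**

*Input:* one plan per student. *Output:* sets $S_1,\dots,S_n$ and a set of *crowded* courses.

1. Draw the seeds independently, and set every $S_i=\emptyset$.
2. For $j=1,\dots,m$:
   - Let $q_{ij}$ be the probability that plan $i$ prescribes for $j$, given its seed and the current $S_i$.
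   - If $\sum_i q_{ij}\le1$, choose at most one student, choosing $i$ with probability $q_{ij}$. Add $j$ to her set.
   - Otherwise, mark $j$ as crowded. Add it to each $S_i$ independently with probability $q_{ij}$.

Given the entire past, student $i$ selects $j$ with probability $q_{ij}$, which depends only on her own past. So her seed and her set have the same joint distribution as when her plan runs alone. Only crowded courses can be selected twice.

The sets of different students are dependent, and their correlations can have either sign. We show that this dependence costs only a factor of two in the exponent of a Chernoff bound.

**Lemma 11.** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be random variables. Suppose that they are independent, or that at most one of them equals $1$. Then, for all positive functions $f_i$,*

$$\mathbb E\prod_i f_i(\xi_i)\le\prod_i\big(\mathbb E f_i(\xi_i)^2\big)^{1/2}.$$

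*Proof.* The independent case follows from Jensen's inequality. In the other case, let $q_i=\Pr[\xi_i=1]$. Rescale so that $f_i(0)=1$, and write $f_i(1)^2=1+\alpha_i$ with $\alpha_i>-1$.

Let $I$ be either $\{i:\alpha_i\ge0\}$ or $\{i:\alpha_i<0\}$. The numbers $q_i\alpha_i$ for $i\in I$ have a common sign and exceed $-1$. Therefore

$$\mathbb E\prod_{i\in I}f_i(\xi_i)^2=1+\sum_{i\in I}q_i\alpha_i\le\prod_{i\in I}(1+q_i\alpha_i)=\prod_{i\in I}\mathbb E f_i(\xi_i)^2.$$

Now apply the Cauchy–Schwarz inequality to the products over the two choices of $I$. ∎

The exponent $2$ does not deteriorate over the $m$ steps of the sweep.

**Lemma 12.** *For each $i$, let $F_i$ be a positive bounded function of the seed and the final set of student $i$. In Algorithm 1,*

$$\mathbb E\prod_iF_i\le\prod_i\big(\mathbb EF_i^2\big)^{1/2}.$$

*Proof.* Let $H_{i,j}$ be the expected value of $F_i^2$ if plan $i$ continues alone from its state after course $j$. Here $j=0$ refers to the state just after drawing the seed. Put $\Phi_j=\prod_iH_{i,j}^{1/2}$.

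Condition on the sweep before course $j$. Then $H_{i,j}$ depends only on whether $i$ selects $j$, and its conditional mean is $H_{i,j-1}$. Lemma 11 gives $\mathbb E[\Phi_j\mid\text{past}]\le\Phi_{j-1}$. Hence $\mathbb E\prod_iF_i=\mathbb E\Phi_m\le\mathbb E\Phi_0$.

The seeds are independent, so Jensen's inequality gives $\mathbb E\Phi_0\le\prod_i(\mathbb EF_i^2)^{1/2}$. ∎

**Lemma 13.** *Suppose all plans are $B$-smooth, and course $j$ satisfies $\sum_i\Pr[j\in S_i]\le1-\sigma$ with $0<\sigma<1$. Then $j$ is crowded with probability at most $e^{-\sigma^2B/4}$.*

*Proof.* We have $Bq_{ij}\in[0,1]$ and $\mathbb Eq_{ij}=\Pr[j\in S_i]$. For $t>0$, convexity gives

$$\mathbb Ee^{2tBq_{ij}}\le\exp\big((e^{2t}-1)B\,\mathbb Eq_{ij}\big).$$

Apply Lemma 12 with $F_i=e^{tBq_{ij}}$, and then Markov's inequality:

$$\Pr\Big[\sum_iq_{ij}>1\Big]\le\exp\Big(\frac B2\big((e^{2t}-1)(1-\sigma)-2t\big)\Big).$$

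For $e^{2t}=1/(1-\sigma)$, the exponent is $\frac B2(\sigma+\ln(1-\sigma))\le-\sigma^2B/4$. ∎

### 4.2 Constructing a Smooth Plan

Fix one student with target $\mu>0$ and cap $C$, and omit her index. Define the *value* and *weight* of a course by

$$v(j)=\min\{u(j)/\mu,\,1\},\qquad w(j)=c_j/C.$$

Both extend additively to sets.

**Lemma 14.** *Let $X$ be a random schedule with $u(X)\ge\mu$ and $x_j=\Pr[j\in X]\le k^{-80}$ for all $j$. There is a $k^3$-smooth plan whose output $S$ has the following properties.*

1. *No two courses of $S$ overlap.*
2. *$\Pr[j\in S]\le x_j/(1-5/k)$ for every $j$.*
3. *With probability at least $1-e^{-2k}$, both $v(S)\ge1-4/k$ and $w(S)\le1+2/k$.*
4. *The seed determines a set $W$ with $S\subseteq W$ and $v(W)\le2k^{76}$.*

*Given a polynomial-time sampler for $X$, the plan runs in expected time polynomial in $k$ and the input size.*

*Proof.* We sample many schedules and cut them into blocks. We then reconnect the blocks with room to spare, so that each block can be replaced by a whole pool of similar blocks. Finally, we select courses gradually from each pool. The parameters are as follows.

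| Parameter | Role |
|---|---|
| $B=k^3$ | smoothness |
| $P=k^6$ | minimum number of blocks in a pool |
| $\delta=k^{-10}$ | size threshold for blocks |
| $K=7k^{10}$ | bound on the number of blocks in a sampled schedule |
| $\gamma=1/(kK)$ | rounding unit |
| $G=k^{52}$ | shift used when reconnecting |
| $R=k^{76}$ | number of samples |

**Step 1: Sampling disjoint tracks.** We have $v(X)\ge1$. Replace $X$ by a minimal subset of value at least $1$. This does not increase the marginals, and now $1\le v(X)<2$ and $w(X)\le1$.

Draw $R$ independent copies of $X$, and let $W$ be their union, so that $v(W)\le2R$. From each copy, delete every course that also appears in another copy. A copy loses at most $2Rk^{-80}\le k^{-3}$ value in expectation.

Call a copy *bad* if it loses more than $1/k$. By Markov's inequality, a copy is bad with probability at most $k^{-2}$. By a second application, more than $R/k$ copies are bad with probability at most $1/k$. In that event, start again. The accepted sample satisfies

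$$\Pr[j\in W]\le\frac{Rx_j}{1-1/k}.\tag{1}$$

Discard the bad copies, and call the others *tracks*. There are at least $(1-1/k)R$ tracks, and no two share a course. Each has value in $[1-1/k,2)$ and weight at most $1$.

**Step 2: Cutting tracks into blocks.** The *size* of a set of courses is its value plus its weight. In each track, a course of size at least $\delta$ forms a *large block* by itself. Cut each maximal run of the other courses, in time order, into *small blocks*. Close a small block as soon as its size reaches $\delta$, or when the run ends. Every small block has size less than $2\delta$.

A track has size less than $3$. It therefore has at most $3/\delta$ blocks of size at least $\delta$, and at most $3/\delta+1$ runs. So it has at most $K$ blocks.

For a block $b$, let $\bar v(b)$ be its value rounded down to a multiple of $\gamma$. Let $\bar w(b)$ be its weight rounded up to a multiple of $\gamma$. Since $K\gamma=1/k$, the blocks of a track satisfy

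$$1-2/k\le\sum_b\bar v(b)<2,\qquad\sum_b\bar w(b)\le1+1/k.\tag{2}$$

The *level* of a block is the pair $(\sum\bar v,\sum\bar w)$, summed over its track up to and including that block. The number of levels is at most $\Lambda=(2/\gamma+1)^2\le225k^{22}$.

**Step 3: Reconnecting the blocks.** A *junction* is a pair of consecutive blocks in a track. Its level is the level of its first block, and its time is the end time of its first block.

At each level, number the junctions $1,2,\dots$ in non-decreasing order of time. Put junction $r$ in *cell* $\lceil r/G\rceil$ of that level. Link the first block of junction $r$ to the second block of junction $r+G$. If there is no junction $r+G$, call the first block of junction $r$ a *dead end*.

Starting from the initial block of each track, follow the links. Each block has at most one incoming and one outgoing link, and initial blocks have no incoming link. So we obtain disjoint paths. Each ends at a dead end or at the final block of a track. There are at most $G\Lambda\le R/k$ dead ends, and we discard the paths that reach them.

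Links join junctions of equal level. By induction along a path, its rounded totals up to any block equal the level of that block. Each remaining path ends at the final block of a track, so it satisfies (2). Since $\bar w(b)\ge\gamma$ for every block, the path has at most $2/\gamma$ blocks.

**Step 4: Forming pools.** Give every block two labels.

- Its *entry label* is the cell of the junction preceding it in its original track. Initial blocks share one special label.
- Its *exit label* is the cell of the junction following it in its original track. A final block gets a special label recording its level.

Cells of different levels are different labels. The number of labels is at most $KR/G+2\Lambda+1\le8k^{34}$.

Two blocks belong to the same *class* if they have the same entry and exit labels, and are both large or both small. There are at most $128k^{68}$ classes. The labels determine the rounded totals before and after a block, so $\bar v$ and $\bar w$ are constant on each class.

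Discard every path that meets a class with fewer than $P$ blocks. This removes at most $128k^{68}P\le R/k$ paths, so at least $(1-3/k)R$ paths survive. Partition each other class into *pools* of at least $P$ and fewer than $2P$ blocks.

Suppose $b'$ immediately follows $b$ on a surviving path. We claim that *every block in the pool of $b$ ends no later than any block in the pool of $b'$ starts.* Because of the shift by $G$, the entry label of $b'$ is the cell immediately after the exit label of $b$, at the same level. A block in the first pool ends at the time of a junction in the earlier cell. A block in the second pool starts no earlier than the time of a junction in the later cell. This proves the claim.

Consequently, the pools along a path are distinct, and courses from different ones do not overlap.

**Step 5: Selecting courses.** The seed consists of the accepted sample and a uniformly random surviving path. Call the pools along this path *active*. The plan selects only from active pools, and treats them independently. Consider an active pool with $p$ blocks.

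*If its blocks are large*, the pool consists of $p$ courses, and we select at most one. Let $p'=p-3kB$, so that $p'\ge(1-1/k)p\ge B$. If nothing has yet been selected from the pool, select its $t$-th course with probability

$$\frac1{\max\{B,\;p'-t+1\}}.$$

By induction on $t$, the probability that nothing is selected before the $t$-th course is at most $\max\{B,p'-t+1\}/p'$. So each course is selected with probability at most $1/p'$. The rule uses probability $1/B$ for each of the last $3kB$ courses. Hence it selects nothing with probability at most $e^{-3k}$.

*If its blocks are small*, consider a course $j$ in the pool. Let $N_j$ count the courses of the pool that precede $j$ in the numbering and overlap it. All of them contain the time $start_j$. They therefore lie in distinct blocks, none of which is the block of $j$, so $N_j\le p-1$. If none of them has been selected, select $j$ with probability

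$$\frac1{p+B-N_j}.$$

The selected courses do not overlap. Moreover, each course is selected with probability exactly $1/(p+B)$. Indeed, at most one of the $N_j$ earlier courses can be selected. By induction, none is selected with probability $(p+B-N_j)/(p+B)$, and multiplying by the probability above gives $1/(p+B)$.

**Step 6: Checking the properties.** Both rules use probabilities of at most $1/B$, so the plan is $B$-smooth. Property 1 follows from Steps 4 and 5, and property 4 from Step 1. Each step takes expected polynomial time.

For property 2, condition on the sample. The paths are disjoint, so a pool with $p$ blocks is active with probability at most $p/((1-3/k)R)$. If it is active, each of its courses is selected with probability at most $1/((1-1/k)p)$. A course lies in at most one pool. Together with (1), this gives

$$\Pr[j\in S]\le\frac{x_j}{(1-1/k)^2(1-3/k)}\le\frac{x_j}{1-5/k}.$$

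For property 3, condition on the seed. Except with probability $(2/\gamma)e^{-3k}$, every active pool of large blocks supplies a course. That course has value at least $\bar v(b)$ and weight at most $\bar w(b)$, where $b$ is the corresponding block of the path.

An active pool of small blocks supplies expected value between $\frac p{p+B}\bar v(b)\ge(1-1/k)\bar v(b)$ and $\bar v(b)+\gamma$. It supplies expected weight at most $\bar w(b)$. Both contributions always lie in $[0,\rho]$, where $\rho=2P\cdot2\delta=4k^{-4}$.

Summed over these independent pools, the value and the weight each have mean at most $4$, and hence variance at most $4\rho$. By Bernstein's inequality, each deviates from its mean by more than $1/k$ with probability at most

$$2\exp\big(-k^{-2}/(9\rho)\big)=2e^{-k^2/36}.$$

The total failure probability is at most $14k^{11}e^{-3k}+4e^{-k^2/36}\le e^{-2k}$. When no failure occurs, (2) gives

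$$v(S)\ge(1-1/k)(1-2/k)-1/k\ge1-4/k,\qquad w(S)\le1+2/k.\qquad∎$$

### 4.3 Proof of Theorem 5

Students with target zero receive nothing. Apply Lemma 14 to each other student, and run Algorithm 1 on the resulting plans. Then delete the crowded courses from all the sets, which makes the sets pairwise disjoint.

We first bound the value lost to crowding. For every course $j$,

$$\sum_i\Pr[j\in S_i]\le\frac{1-10/k}{1-5/k}\le1-\frac5k.$$

Fix a student $i$ and condition on her seed, which determines her set $W_i$. Her plan is still $k^3$-smooth, so its marginals are at most $k^{-3}$. The other plans are unchanged. The marginals of each course therefore sum to at most $1-4/k$.

By Lemma 13, each course is crowded with conditional probability at most $e^{-4k}$. The crowded courses in $W_i$ thus have expected value at most $2k^{76}e^{-4k}$ to student $i$. By Markov's inequality, she loses more than $1/k$ value with probability at most $2k^{77}e^{-4k}\le e^{-2k}$.

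Now take a union bound over these events and the failures in property 3 of Lemma 14. Since $k\ge\ln n$, the total probability is at most $2ne^{-2k}\le1/2$. Outside these events, every student with a positive target holds non-overlapping courses of utility at least $(1-5/k)\mu_i$, with at most $(1+2/k)C_i$ credits. We can check this condition, and we repeat the procedure until it holds.

It remains to restore the caps. Suppose student $i$ exceeds hers. Credits are integers, so $2C_i/k\ge1$, and hence $c\le2cC_i/k$. Delete her courses in increasing order of utility per credit until the cap is met. More than $C_i-c\ge(1-2c/k)C_i$ credits remain.

We may assume $9c<k$, since otherwise the theorem is trivial. The fraction of her utility that remains is at least the fraction of her credits that remains. Therefore

$$u_i(A_i)\ge\frac{1-2c/k}{1+2/k}\Big(1-\frac5k\Big)\mu_i\ge\Big(1-\frac{2c+7}k\Big)\mu_i\ge\Big(1-\frac{9c}k\Big)\mu_i.\qquad∎$$

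## 5 Conclusions and Future Work

With many students and bounded course credits, each student can be promised almost her whole maximin share, up to one course. This holds for any additive preferences and any seat counts. The interval structure is essential, since the same statement is false for general conflict graphs.

Our thresholds on $n$ are far above realistic enrollments, and the true rate of convergence is open. So is the best purely multiplicative guarantee when a single course can be very valuable. It would also be useful to combine these shares with the envy guarantee EF1-CC of [7]. Finally, Section 4.1 makes no assumption about conflicts. Extending the rounding theorem to courses that meet several times a week therefore requires only an analogue of Lemma 14.

## A Proof of Theorem 3

**Part 1.** Let $L=2d^2+1$. Place $d^2$ courses $s_{xy}$, for $x,y\in[d]$, on the distinct intervals $[2r-1,2r)$ with $r=1,\dots,d^2$. *Row $x$* consists of $s_{x1},\dots,s_{xd}$, together with one new course filling each gap that they leave in $[0,L)$. Define *column $y$* in the same way from $s_{1y},\dots,s_{dy}$, with its own new courses.

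A *row student* values each course in a row at its length, and all other courses at zero. A *column student* is defined symmetrically. Both have $\mathrm{MMS}^d=L$.

A row student obtains utility $L$ only if her positively valued courses tile $[0,L)$. Different rows have no common endpoint in the interior of this interval, so such a tiling is a single row. The same holds for columns. Every row shares a course with every column. Utilities are integers, so a row student and a column student together obtain at most $2L-1$. Any instance containing students of both kinds proves part 1.

**Part 2.** Let $r\ge n$ be a power of two. The rows of a Hadamard matrix give $n$ binary words of length $r$, any two of which differ in exactly $r/2$ positions [4].

Place $r$ copies of the construction above, with $d=2$ and $L=9$, one after another in time. In each copy, student $i$ is a row or column student according to the corresponding bit of her word. Add $n-2$ long courses, each covering the entire timetable and worth $9r$ to everyone. Then $\mathrm{MMS}_i^n=9r$ for every $i$.

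In any allocation, at least two students receive no long course. By part 1, two such students together obtain at most $18r-r/2$. So one of them obtains at most $\frac{35}{36}\cdot9r$. For $n=2$ there are no long courses, every course is worth at most $9$, and $r$ can be arbitrarily large.

**Part 3.** Let $d=2n$ and $t=d^{n-1}$. Create one *common course* for each $z\in[d]^n$. Everyone desires these courses, and they do not conflict with one another. For $y\in[d]$, let $T_{iy}=\{z:z_i=y\}$, a set of size $t$.

For each $i$ and $y$, add a set $Q_{iy}$ of $4t$ *private courses*, desired only by $i$. Each of them conflicts with every course in $Q_{iy'}$ for $y'\ne y$, and with every common course outside $T_{iy}$. The schedules $Q_{iy}\cup T_{iy}$ show that $\mathrm{MMS}_i^{2n}\ge5t\ge n$.

Suppose everyone obtains utility at least $4.95t$. There are $2nt$ common courses, so fewer than $n/2$ students can reach this utility without any of their private courses. Choose $h=\lceil n/2\rceil$ students who each hold at least one of their private courses.

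Each of them holds at most $4t$ of her private courses. She therefore needs at least $0.95t$ common courses, all from a single set $T_{iy}$. These $h$ sets fix distinct coordinates, so their union has size

$$dt\Big(1-(1-1/d)^h\Big)=\big(4(1-e^{-1/4})+o(1)\big)\,ht.$$

Since $4(1-e^{-1/4})<0.89$, this is less than $0.95ht$ for large $n$, a contradiction. ∎
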